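\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal N}

\title{The Metric Tree of Blobs of a Species Network:\\ Identifiability from Dated Gene Triples at All Parameter Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gene quartet topologies generically determine the reduced unrooted tree of blobs of a binary species network, but whether its edge lengths can be found was left open. This work shows that under the Network Multispecies Coalescent, with three genes sampled per taxon, the distributions of dated gene trees on three genes determine the whole rooted tree of blobs, with the dates, population size history, and length of every cut edge. Gene flow occurs in discrete events, but the network is otherwise arbitrary, population sizes are unknown piecewise continuous functions of time, and no parameter values are excluded. The proof rests on an inequality for coalescence times that becomes an equality exactly when the ancestry of three genes is confined to one population. In general, neither dated pairs nor gene tree topologies on a sample of any fixed size determine the lengths. The method also reaches inside blobs. If no two ancestral populations of a taxon share a size history over an interval, then a level-$k$ network, binary or not, is determined up to the drawing of simultaneous events by dated trees on $O(\sqrt k)$ genes. This order is optimal.
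\end{abstract}

\section{Introduction}

When species exchange genes their history is a network, and gene trees disagree both because of this exchange and because of incomplete lineage sorting. The Network Multispecies Coalescent (NMSC) models the two effects together. Consistent inference under it requires identifiability: the distribution of the data must determine the features being inferred.

Most identifiability results restrict the network in advance. Gene quartet topologies generically determine most features of level-1 networks \cite{Banos,ABGR} and of a class of galled tree-child networks \cite{AABR}. Under further hypotheses they give the circular order of an outer-labeled planar blob \cite{RBXA}. Gene quintets reveal more about the roots and small cycles of level-1 networks \cite{Quintets}. A recent survey is \cite{Survey}.

Allman, Ba\~nos, Mitchell, and Rhodes \cite{ABMR} avoided such restrictions by studying the \emph{tree of blobs} \cite{Gusfield}, which keeps the cut edges of a network and contracts everything else. They proved that for any binary network with generic parameters, gene quartet topologies determine the reduced unrooted topology of this tree. Their theorem underlies the method TINNiK \cite{TINNiK}. It does not, however, locate the root, detect a blob lying along an edge, or tell a speciation from a blob with three incident edges. At exceptional parameter values a larger blob may be missed. It also gives no edge lengths. The paper closes by showing that the distance between two blobs is not identifiable in a 4-taxon example, and leaves the question open for larger networks.

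\medskip

In this work we recover all of these features from \emph{dated} gene trees, whose coalescence times are known on a common scale. The main result, Theorem \ref{thm:main}, is that the distributions of dated trees on three genes determine every cut edge with at least three sampled genes below it. They give its descendant taxa, the dates of its ends, its population size history, and so its length in coalescent units. With three genes per taxon this is the entire rooted metric tree of blobs. Two genes per taxon, as in one diploid individual, suffice for every cut edge above more than one taxon. The network may be non-binary and of any level, population sizes may vary piecewise continuously along every edge, and there is no exceptional set of parameters.

Dates are stronger data than topologies, and in practice call for a molecular clock, as in full-likelihood methods such as \cite{Flouri}. But topologies cannot suffice. For any internal edge of the tree of blobs of a binary network, and any finite sample, we construct a network with the same tree of blobs on which gene tree topologies do not determine the length of that edge, even generically (Theorem \ref{thm:top}). For unrestricted blobs, the question of \cite{ABMR} thus has a negative answer for topologies and a positive one for dated triples.

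Dates have been used before to distinguish particular networks \cite{ZhuDegnan}, and pairwise coalescence times to reconstruct histories with piecewise constant population sizes \cite{Kim}. The difficulty here is that every edge carries an unknown function. As Mazet et al.\ \cite{Mazet} showed, any distribution of pairwise times produced by a subdivided population is also produced by one population of changing size. Closest to our approach is the work of Grusea et al.\ \cite{Grusea}, who proved that three genes distinguish the symmetric island model of constant size from a single population. Finding cut edges requires a test that applies at each moment separately, after the lineages have passed through unknown blobs and their locations have become dependent.

Theorem \ref{thm:test} is such a test. Three lineages that share a population are subject to its coalescence rate. We show that the data determine the second and third moments of this rate, at all but finitely many times. H\"older's inequality relates these moments to the probability that no coalescence has yet occurred, and equality holds only if the lineages are certain to be together.

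The same argument gives information inside blobs. With three genes per taxon, dated triples determine the graph, dates, and hybridization parameters of a binary tree-child network within that class, at all parameter values (Corollary \ref{cor:tc}). With $m$ genes one obtains on the order of $m^2$ moments. It follows that if no two ancestral populations of a taxon share a size history over an interval, then a level-$k$ network is determined among all networks, up to the drawing of simultaneous events, by dated trees on $4\lceil\sqrt{k+1}\,\rceil+2$ genes. Non-binary examples show that more than $\sqrt{2k}$ genes are needed (Theorem \ref{thm:full} and Proposition \ref{prop:lower}). All of our results concern gene flow in discrete events. Continuous migration is not covered.

\medskip

Section \ref{sec:models} defines the networks and the model. Section \ref{sec:three} proves the moment lemma and the three-gene test, and Section \ref{sec:visible} applies the test across a large network. Section \ref{sec:main} gives the main result, shows that weaker data do not suffice, and outlines an algorithm. Section \ref{sec:inside} treats the interiors of general blobs.

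\section{Networks and models}\label{sec:models}

\subsection{Dated phylogenetic networks}

We use networks with a time scale and a population size function on each edge, as in \cite{logDet}.

\begin{definition}
A \emph{dated network} $\N$ on a taxon set $X$, $|X|\ge2$, is a finite directed acyclic graph, possibly with parallel edges, having a single root and leaves bijectively labelled by $X$. Each leaf has one parent edge, and an additional \emph{root edge} enters the root. A node with two or more parent edges is \emph{hybrid}, as are those edges. All other edges are \emph{tree edges}. The network carries the following parameters.
\begin{enumerate}
\item Each node $v$ has an age $\tau(v)$, which is $0$ at the leaves. An edge $e$ from $v$ to $w$ occupies the time interval $I_e=(\tau(w),\tau(v))$, where $\tau(v)\ge\tau(w)$, strictly so for a tree edge. The root edge extends to $\infty$.
\item Each edge has a \emph{hybridization parameter} $\gamma_e>0$. These sum to 1 over the parent edges of each node.
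\item Each edge has a \emph{rate function} $c_e:I_e\to(0,\infty)$, bounded on bounded intervals and continuous except at finitely many points. On the root edge its integral is infinite.
\end{enumerate}
\end{definition}

The rate $c_e$ is the reciprocal of population size, and $\ell_e=\int_{I_e}c_e$ is the \emph{length} of $e$ in coalescent units. Rate functions differing at only finitely many points are regarded as equal. Hybrid edges may have zero duration. The network is \emph{binary} if each non-leaf node has either one parent edge and two child edges, or two parent edges and one child edge.

A time $t>0$ is \emph{regular} if it is neither a node age nor a discontinuity of a rate function. The maximal intervals of regular times are \emph{epochs}. When two networks $\N,\N'$ are compared, these terms refer to times regular for both, and quantities belonging to $\N'$ are primed. For regular $t$, let $E(t)$ be the set of edges with $t\in I_e$, and let $E_a(t)$ consist of those above the taxon $a$.

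\subsection{Blobs and visible edges}

A \emph{cut edge} is one whose deletion disconnects the underlying undirected graph. We count the root edge as a cut edge. A hybrid edge lies on an undirected cycle, so every cut edge is a tree edge and has positive duration. Its \emph{cluster} is the set of taxa below it.

The \emph{blobs} are the components left when all cut edges are deleted, and an \emph{$m$-blob} has $m$ incident cut edges. Exactly one of these enters it from above. A 2-blob whose nodes all have the same age has no effect on the model, and can be erased by joining its two incident edges into one. We always assume this has been done.

\begin{definition}
The \emph{metric tree of blobs} of $\N$ is the rooted tree obtained by contracting each blob to a node, with every cut edge $e$ retaining $I_e$ and $c_e$. No nodes are suppressed. The \emph{reduced rooted tree of blobs} is the topological tree whose clusters are those of the cut edges.
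\end{definition}

A \emph{route} from a taxon $a$ is a path followed upward from $a$ to the root edge. Its probability is the product of the $\gamma_e$ along it. The \emph{ancestry proportion} $\pi_a(e)$ is the probability that a route from $a$ uses $e$, and $\pi(e)=(\pi_a(e))_{a\in X}$ is the \emph{ancestry vector} of $e$. Thus $\pi_a(e)>0$ exactly when $e$ is above $a$.

\begin{definition}
An edge $e$ \emph{dominates} $a$ if $\pi_a(e)=1$. It is \emph{visible} if it dominates some taxon.
\end{definition}

A route uses exactly one edge of $E(t)$, so $e\in E(t)$ dominates $a$ exactly when $E_a(t)=\{e\}$.

\begin{lemma}\label{lem:cut}
An edge $e$ is a cut edge if, and only if, every entry of $\pi(e)$ is $0$ or $1$.
\end{lemma}

\begin{proof}
A cut edge dominates every taxon below it. Conversely, let $W$ be the set of nodes at or below the child of $e$. No edge is directed out of $W$. So if $e$ is not a cut edge, another edge $f$ enters $W$. A route using $f$ leaves $W$ through $f$ and never returns, so it avoids $e$. Any taxon $a$ below $f$ therefore has $0<\pi_a(e)<1$.
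\end{proof}

\subsection{Coalescent model on networks and dated gene trees}

A \emph{sample} is a finite set of genes, each taken from one taxon. Under the NMSC their lineages are traced back in time from the leaves. At a node, each lineage independently enters the parent edge $e$ with probability $\gamma_e$. Each pair of lineages in an edge $e$ at time $t$ coalesces at rate $c_e(t)$, and the merged lineage continues by the same rules. The \emph{dated gene tree} records which lineages coalesce and when, but not where. A \emph{dated triple} is a dated gene tree on three genes.

Restricting the gene tree to a subsample gives the distribution of the model for that subsample. We also use the following fact, which holds because rates are bounded on bounded intervals.
\begin{itemize}
\item[(P)] For any choice of routes and any finite $t$, there is positive probability that the lineages follow those routes up to time $t$ without coalescing.
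\end{itemize}

\section{Detecting a single population with three genes}\label{sec:three}

No lineage changes edge during an epoch. The density of several successive coalescences in one epoch is therefore a finite sum of products of functions of one variable. The next lemma extracts moments of the rates from such a sum, however many terms it has.

\begin{lemma}[Moment lemma]\label{lem:moment}
Let $J$ be an open interval, let $p,q\ge1$, and put $r=p+q$. For $i$ in a finite set, let $\lambda_i\in\mathbb R$, let $h_i$ and $c_i$ be continuous on $J$, and let $x_i>0$ satisfy $dx_i/dt=-c_ix_i$. Define
$$F_i(u_1,\dots,u_r)=\lambda_i\prod_{j=1}^r h_i(u_j)\,x_i(u_j)^{r-j}.$$
If $\sum_iF_i=0$ whenever $u_1<\dots<u_r$ lie in $J$, then
\begin{equation}\label{eq:moment}
\sum_i F_i(t,\dots,t)\,\phi(c_i(t))=0
\end{equation}
for every $t\in J$ and every polynomial $\phi$ of degree at most $pq$.
\end{lemma}

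\begin{proof}
We first remove the ordering of the arguments. Let $y(u)$ be the vector with entries $h_i(u)x_i(u)^k$, for all $i$ and $0\le k<r$. Then $\sum_iF_i=L(y(u_1),\dots,y(u_r))$ for a multilinear form $L$. Inside any given open subinterval of $J$, choose a nonempty open interval $J_0$ for which the span $V$ of $y(J_0)$ has least dimension. Every nonempty open subinterval of $J_0$ then gives the same span $V$. Letting $u_1,\dots,u_r$ range over $r$ disjoint subintervals of $J_0$, taken in increasing order, shows that $L$ vanishes on $V^r$. Hence $\sum_iF_i=0$ on all of $J_0^r$.

Now take distinct $t,v\in J_0$, and put $\rho_i=x_i(v)/x_i(t)$. Setting $q$ of the arguments equal to $v$ and the others equal to $t$ gives
$$\sum_i\lambda_i\,h_i(t)^p\,h_i(v)^q\,x_i(t)^{\binom r2}\rho_i^{\,\sigma}=0,$$
where $\sigma$ is the sum of the exponents $r-j$ in the $q$ chosen positions. The sums of $q$-element subsets of $\{0,\dots,r-1\}$ take every integer value from $\binom q2$ to $\binom q2+pq$. By taking linear combinations, we may thus replace $\rho_i^{\,\sigma}$ with
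$$\rho_i^{\binom q2}\left(\frac{1-\rho_i}{v-t}\right)^d$$
for any $0\le d\le pq$. As $v\to t$ this tends to $c_i(t)^d$, which proves \eqref{eq:moment} for $t\in J_0$. Such $t$ are dense in $J$, and the left side of \eqref{eq:moment} is continuous.
\end{proof}

We will apply the lemma to the difference of two densities, one from each of two networks. These densities are continuous within epochs, so equality of the distributions makes the difference vanish pointwise there.

Fix three genes from taxa $a_1,a_2,a_3$, which need not be distinct. For regular $t$, let $S(t)$ be the probability that no two of them have coalesced by time $t$. Let $\kappa_e(t)$ be the probability that, in addition, all three lineages are then in $e$. Define
$$M_j(t)=\sum_{e\in E(t)}\kappa_e(t)\,c_e(t)^j.$$

\begin{theorem}[Three-gene test]\label{thm:test}
For any three genes on any dated network, the following hold at every regular time $t$.
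\begin{enumerate}
\item Any other dated network giving the same distribution for their dated triple has the same values of $S(t)$, $M_2(t)$, and $M_3(t)$.
\item $M_2(t)^3\le S(t)M_3(t)^2$.
\item Some edge $e\in E(t)$ dominates all of $a_1,a_2,a_3$ if, and only if,
\begin{equation}\label{eq:test}
M_2(t)^3=S(t)M_3(t)^2>0.
\end{equation}
In that case $c_e(t)=M_3(t)/M_2(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The claim for $S$ is immediate. Fix an epoch $J$ and a time $s\in J$, and put $x_e(u)=\exp(-\int_s^uc_e)$. Then $\kappa_e(u)=\kappa_e(s)x_e(u)^3$ on $J$. For genes 1 and 2 to coalesce at $u\in J$ and be joined by gene 3 at a later time $v\in J$, all three must be in one edge. This event therefore has density
$$\sum_e\kappa_e(u)\,c_e(u)\,\frac{x_e(v)}{x_e(u)}\,c_e(v)=\sum_e\kappa_e(s)\,c_e(u)x_e(u)^2\,c_e(v)x_e(v).$$
The terms have the form in Lemma \ref{lem:moment}, with $p=q=1$ and $h_e=c_ex_e$. At $u=v=t$ they equal $\kappa_e(t)c_e(t)^2$. Applying the lemma with $\phi(z)=1$ and $\phi(z)=z$ proves claim 1.

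The quantity $M_0(t)$ is the probability that the three lineages are uncoalesced and share an edge, so $M_0\le S$. By H\"older's inequality,
$$M_2=\sum_e\kappa_e^{1/3}(\kappa_ec_e^3)^{2/3}\le M_0^{1/3}M_3^{2/3}.$$
Thus
\begin{equation}\label{eq:holder}
M_2^3\le M_0M_3^2\le SM_3^2,
\end{equation}
which gives claim 2.

If $e$ dominates all three taxa, then $M_j=Sc_e^j$, and $S>0$ by (P). This gives \eqref{eq:test} and the formula for $c_e$. Conversely, \eqref{eq:test} and \eqref{eq:holder} force $M_0(t)=S(t)$. Choose any edges $e_i\in E_{a_i}(t)$, $i=1,2,3$. By (P), with positive probability the lineages occupy $e_1,e_2,e_3$ at time $t$ and have not coalesced. Since $M_0(t)=S(t)$, we must have $e_1=e_2=e_3$. The choices were arbitrary, so the three sets $E_{a_i}(t)$ consist of the same single edge.
\end{proof}

When $M_3>0$, inequality \eqref{eq:holder} also shows that $M_2^3/(SM_3^2)$ is at most the conditional probability that three uncoalesced lineages share a population. If they are apart with conditional probability $\epsilon$, the ratio is at most $1-\epsilon$, whatever the population sizes. Effects of different hybridizations cannot cancel in this ratio, which is why no parameters need be excluded.

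\section{Visible edge identifiability on large networks}\label{sec:visible}

Once an edge is known to dominate one taxon, pairs of genes give its whole ancestry vector.

\begin{lemma}\label{lem:ancestry}
Let $t$ be regular, and suppose $e\in E(t)$ dominates $a$. Let $F$ be the distribution function of the coalescence time of a gene from $a$ and another gene from a taxon $b$. Then
$$\pi_b(e)=F(t)+\frac{1}{c_e(t)}\frac{dF}{dt}(t).$$
\end{lemma}

\begin{proof}
The first lineage is in $e$ at time $t$. The second, which is in $e$ with probability $\pi_b(e)$, is there either because it has merged with the first or as a separate lineage. The former event has probability $F(t)$. The probability of the latter, multiplied by $c_e(t)$, is the density of coalescence at $t$.
\end{proof}

Fix a sample containing at least one gene from each taxon. Call an edge \emph{exposed} if the taxa it dominates contain at least three sampled genes in total. Two networks \emph{agree on dated triples} if every set of three sampled genes has the same dated triple distribution on both.

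\begin{theorem}\label{thm:visible}
Suppose the dated networks $\N,\N'$ agree on dated triples. Then at every regular time $t$ there is a bijection between the exposed edges of $E(t)$ and those of $E'(t)$ which preserves ancestry vectors and rates at $t$.
\end{theorem}

\begin{proof}
Let $e\in E(t)$ be exposed, and choose three sampled genes from taxa it dominates. By Theorem \ref{thm:test}, condition \eqref{eq:test} holds on $\N$, and hence on $\N'$. So some $e'\in E'(t)$ dominates the taxa of these genes and has the same rate at $t$. Pairing one of the three genes with a different gene from each taxon in turn, Lemma \ref{lem:ancestry} gives $\pi'(e')=\pi(e)$.

Two distinct edges present at the same time cannot dominate the same taxon, so exposed edges present at $t$ have distinct ancestry vectors. By symmetry, $e\mapsto e'$ is a bijection.
\end{proof}

Exposed edges need not be cut edges, so this theorem already gives information inside blobs. Recall that a network is \emph{tree-child} if every non-leaf node has a child that is not hybrid. The next proof uses ancestry vectors much as path-count vectors are used in \cite{CRV}.

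\begin{corollary}\label{cor:tc}
Suppose three genes are sampled per taxon, and two binary tree-child dated networks agree on dated triples. Then they have the same labelled graph, node ages, hybridization parameters, and rate functions on tree edges.
\end{corollary}

\begin{proof}
Every tree edge begins a path of tree edges ending at a leaf, and dominates that leaf. No hybrid edge is visible. So the exposed edges are exactly the tree edges.

Distinct tree edges $e,f$ have distinct ancestry vectors. Otherwise they dominate the same taxa, so one of them, say $f$, is above the other. Take a path of tree edges from $f$ to a leaf. As $e$ dominates this leaf, it lies on the path. Let $g$ be the edge following $f$ on the path, and $\tilde g$ its sibling. Then $\pi(f)=\pi(g)+\pi(\tilde g)\ge\pi(e)+\pi(\tilde g)$ entrywise, with $\pi(\tilde g)\ne0$, a contradiction. Theorem \ref{thm:visible} therefore determines the list of tree edges, with their ancestry vectors, time intervals, and rates.

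Next, a tree edge $g$ leaves the child node $w$ of a tree edge $f$ if, and only if, $f$ and $g$ dominate a common taxon and the upper end of $I_g$ is the lower end of $I_f$. Necessity is clear. Suppose the conditions hold but the parent node $h$ of $g$ is not $w$. Every route through $h$ must reach $w$ in zero time, so $h$ is hybrid. The parents of a hybrid node in a binary tree-child network are not hybrid, and so have parent edges of positive duration. Both parents of $h$ must therefore be $w$, contradicting the tree-child property at $w$.

It remains to find the hybrid edges. Each leaves the child node of a non-pendant tree edge $f$ that is followed by only one tree edge $g$. If the hybrid edge has parameter $\gamma$ and is followed by the tree edge $e$, then $\pi(f)-\pi(g)=\gamma\,\pi(e)$. The largest entry of $\pi(e)$ is 1, so this equation determines both $\gamma$ and $e$.
\end{proof}

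\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\N,\N'$ be any dated networks on $X$, with any parameter values. Suppose they agree on dated triples under the NMSC, for a sample containing at least one gene from each taxon.
\begin{enumerate}
\item For every cut edge of $\N$ with at least three sampled genes below it, $\N'$ has a cut edge with the same cluster, time interval, and rate function, and hence the same length in coalescent units.
\item If at least two genes are sampled per taxon, the networks have the same reduced rooted tree of blobs.
\item If at least three genes are sampled per taxon, the networks have the same metric tree of blobs.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A\subseteq X$ contain at least three sampled genes, and let $U_A$ be the union of the intervals $I_e$ over the cut edges of $\N$ with cluster $A$. By Lemma \ref{lem:cut}, these are exactly the edges whose ancestry vector is the indicator of $A$, and they are exposed. By Theorem \ref{thm:visible}, the sets $U_A$ and $U'_A$ contain the same regular times, and the corresponding rates agree at those times. As only finitely many times are not regular, $U_A$ and $U'_A$ have the same closure.

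The cut edges with cluster $A$, if any, form a path in the tree of blobs, with consecutive edges separated by 2-blobs. The edge entering a 2-blob ends at a node above all its other nodes, and the edge leaving it begins at a node below all the others. These two nodes have different ages, by our convention on 2-blobs. So the intervals making up $U_A$ have disjoint closures, and are the interiors of the components of the closure of $U_A$. The same holds for $\N'$, which proves claim 1.

With two genes per taxon, claim 1 applies in both directions to all clusters of two or more taxa. Singletons are clusters of both networks, so claim 2 follows. With three genes per taxon it applies to all cut edges. A cut edge $f$ is above a cut edge $e$ exactly when its cluster contains that of $e$ and its interval is older. The cut edges therefore fit together in the same way in both trees, proving claim 3.
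\end{proof}

The metric tree of blobs shows the root and every 2-blob, including those above the lowest stable ancestor of the taxa. It also gives the time span of each non-leaf blob, from the youngest upper end of an outgoing cut edge to the lower end of the incoming one.

On a binary network, this span shows whether the blob is a single node. Indeed, suppose a blob with more than one node has zero span. Its edges are all hybrid, so it consists of its top node and $H\ge1$ hybrid nodes. If $d\ge1$ cut edges leave it, counting its edges by their two ends gives $2H=2+H-d$. Thus $d=1$, and the blob is one of the 2-blobs we have erased.

The theorem can also be read as a statement about sequences. Under a strict clock with a known rate and, say, the Jukes--Cantor model, the proportion of sites at which two sequences of a locus differ converges to an invertible function of their coalescence time. So the distributions of three-sequence alignments of all lengths, without recombination within loci, determine the distributions of dated triples.

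\medskip

We next show that the hypotheses on the data cannot simply be dropped. The need for three genes is the observation of \cite{Mazet}, applied to a cut edge.

\begin{proposition}\label{prop:pairs}
Any cut edge $e$ of a dated network can be modified in two ways, giving different metric trees of blobs, so that every sample with at most two genes below $e$ has the same dated gene tree distribution on both networks.
\end{proposition}

\begin{proof}
Choose an interval $(s,s_1)$ with closure in $I_e$. For the first network, replace this part of $e$ by two parallel edges, each with hybridization parameter $1/2$ and rate 1. Two lineages entering at time $s$ remain uncoalesced at $t\in(s,s_1)$ with probability $G(t)=(1+\exp(s-t))/2$. For the second network, keep the single edge and give it rate $-\frac{d}{dt}\log G(t)$ on $(s,s_1)$.
\end{proof}

For gene tree topologies, the numerical parameters are the lengths $\ell_e$ and the hybridization parameters. As in \cite{ABMR}, \emph{generic} means outside a set of measure zero. The construction below is a discrete form of the strong-migration limit \cite{Nagylaki}.

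\begin{theorem}\label{thm:top}
Fix a binary topological network, a cut edge $e$ that is neither pendant nor the root edge, and any finite sample. There is a binary topological network with the same rooted tree of blobs, differing only in the blob just below $e$, with the following property. Through a generic choice of its numerical parameters passes a curve along which $\ell_e$ varies while the distribution of rooted gene tree topologies stays constant.
\end{theorem}

\begin{proof}
Let $v$ be the child node of $e$, with child edges $e_1,e_2$. A \emph{rung} consists of two nodes $t_1,t_2$, a tree edge above each, two hybrid nodes $h_1,h_2$, and four hybrid edges $(t_i,h_j)$. Form $\N_k$ by stacking $k\ge1$ rungs between $v$ and $e_1,e_2$. The node $h_j$ of the lowest rung becomes the parent of $e_j$. The edge above $t_j$ in each rung descends from $h_j$ in the next rung, or from $v$ for the top rung. The rungs and $v$ form a connected subgraph without cut edges, and contracting it restores the original network. So the tree of blobs is unchanged.

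Let $\theta$ list the parameters below $v$, with each length $\ell$ replaced by $\exp(-\ell)$. Let $\Phi_k(\theta)$ be the row vector of probabilities of the rooted topological forests formed by the genes below $e$ when their lineages reach $v$. This is a polynomial map to a finite-dimensional space that does not depend on $k$. Let $Q$ be the rate matrix on forests in which each pair of trees is joined at rate 1. The gene tree distribution depends on $\theta$ and $\ell_e$ only through
$$\Phi_k(\theta)\exp(\ell_eQ).$$

The Zariski closure $V_k$ of the image of $\Phi_k$ is irreducible, and contains the values of $\Phi_k$ at which some lengths are zero. Adding a top rung with all lengths zero changes nothing, so $V_k\subseteq V_{k+1}$. Each strict inclusion raises the dimension. Hence there is a $k$ such that $V_j=V_k$ for all $j\ge k$. Fix this $k$, and write $V=V_k$ and $\Phi=\Phi_k$.

For $\delta>0$, add $n$ rungs at the top of $\N_k$, with hybridization parameters $1/2$, hybrid edges of length 0, and tree edges of length $2\delta/n$. In each such rung the lineages choose between the two tree edges independently and uniformly. The rung thus multiplies the forest distribution by a fixed matrix of the form $I+(\delta/n)Q+O(n^{-2})$. Letting $n\to\infty$ gives
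$$\Phi(\theta)\exp(\delta Q)\in V.$$
The equations of $V$ are analytic in $\delta$ along this curve, so the inclusion holds for all real $\delta$.

For generic $\theta$, the point $\Phi(\theta)$ is a smooth point of $V$ and the derivative of $\Phi$ has rank $\dim V$. Then $\Phi$ is a submersion at $\theta$ onto the manifold of nearby real points of $V$. So for $\delta$ near 0 there is a curve $\theta_\delta$, with $\theta_0=\theta$, such that $\Phi(\theta_\delta)=\Phi(\theta)\exp(\delta Q)$. All the parameter values $(\theta_\delta,\ell_e-\delta)$ give the same gene tree distribution on $\N_k$.
\end{proof}

\medskip

The proof of Theorem \ref{thm:main} suggests an inference procedure based on counts. Suppose $[t,t+2\delta]$ lies in an epoch on which the rates are Lipschitz. For three genes, let $P_{ij}$ be the probability that the first coalescence falls in the $i$th half of this interval and the second in the $j$th half. Three lineages in one population coalesce fully within $z$ coalescent units with probability $1-\frac32\exp(-z)+\frac12\exp(-3z)$. Expanding this expression gives
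$$P_{11}+P_{12}+P_{22}=6\delta^2M_2(t)+O(\delta^3),\qquad P_{12}-P_{11}-P_{22}=\delta^3M_3(t)+O(\delta^4).$$
Given dated gene trees from independent loci, one might then proceed as follows.
\begin{enumerate}
\item On a grid of times, estimate $S$, $M_2$, and $M_3$ for triples of genes.
\item Test condition \eqref{eq:test}, and estimate the rate wherever it is accepted.
\item Estimate ancestry vectors by Lemma \ref{lem:ancestry}, and keep those close to indicator vectors.
\item Join consecutive times with the same cluster into cut edges, and order these by cluster and age.
\end{enumerate}
This is only an outline. We have not analyzed its statistical behavior, or the effect of error in the dates.

\section{Identifiability inside blobs}\label{sec:inside}

Three genes provide two moments, which suffice to recognize one population. The number of moments provided by Lemma \ref{lem:moment} grows quadratically with the number of genes. We use this to recover general blobs.

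The \emph{width} of $\N$ is the maximum of $|E_a(t)|$ over taxa and regular times. Its \emph{level} is the maximum, over blobs, of the number of edges that must be deleted to reduce the blob to a tree. For a binary network this is the largest number of hybrid nodes in a blob.

A network of level $k$ has width at most $k+1$. To see this, suppose $|E_a(t)|\ge2$. The nodes on routes from $a$ that are older than $t$ form a connected subgraph, as do those younger than $t$, and every edge of $E_a(t)$ joins these two subgraphs. So these edges lie in one blob, which stays connected when all but one of them are deleted.

\begin{definition}
A dated network has \emph{distinct sizes} if no two edges above a common taxon have equal rates throughout a nonempty open time interval.

Two dated networks on $X$ are \emph{equivalent} if, for each epoch, there is a bijection between their edges present in that epoch, with the following properties. The bijections preserve rates, match the pendant edges of each taxon in the first epoch, and preserve the probability that a lineage in a given edge during one epoch is in a given edge during the next.
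\end{definition}

Equivalent networks differ only in how the movement of lineages at a single instant is drawn. They give the same gene tree distribution for every sample.

\begin{theorem}\label{thm:full}
Let $\N$ be a dated network with distinct sizes and width at most $K$, and put $m=4\lceil\sqrt K\,\rceil+2$. Let $\N'$ be any dated network on the same taxa. If every sample of $m$ genes drawn from at most two taxa has the same dated gene tree distribution on both networks, then they are equivalent. In particular, for a level-$k$ network with distinct sizes, $m=4\lceil\sqrt{k+1}\,\rceil+2$ suffices.
\end{theorem}

\begin{proof}
Put $q=\lceil\sqrt K\,\rceil$ and $n=2q+1$, so that $m=2n$. An ordered set of lineages \emph{merges in order} if the first coalesces with the second, the result with the third, and so on. Within an epoch, define $x_e$ as in the proof of Theorem \ref{thm:test}.

\smallskip
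\emph{Step 1: The rates.} Let $R_a(t)=\{c_e(t):e\in E_a(t)\}$. We show that $R_a(t)=R'_a(t)$ at every regular time.

Take $m$ genes from $a$. The density for them to merge in order at times $u_1<\dots<u_{m-1}$ in the epoch of $t$ is
$$\sum_{e\in E_a(t)}\lambda_e\prod_{j=1}^{m-1}c_e(u_j)\,x_e(u_j)^{m-j},$$
since the $j$th coalescence lowers the number of pairs by $m-j$. The constants $\lambda_e$ are positive by (P). Apply Lemma \ref{lem:moment} with $m-1=n+(n-1)$, noting that $n(n-1)\ge2K$. It shows that two positive measures, with supports $R_a(t)$ and $R'_a(t)$, give the same integral to each polynomial of degree at most $2K$. The polynomial $\prod_{y\in R_a(t)}(z-y)^2$ shows that $R'_a(t)\subseteq R_a(t)$. Polynomials vanishing at all but one point of $R_a(t)$ then give equality. This last step is the usual moment argument for finite mixtures \cite{Lindsay}.

\smallskip
\emph{Step 2: Two groups of genes.} Take disjoint groups $G$ and $H$ of $n$ genes each, from taxa $a$ and $b$, possibly equal. Let $s<t$ be regular, $e\in E_a(s)$, and $f\in E_b(t)$. Run the model to time $s$. If no coalescence has occurred and all lineages of $G$ are in $e$, replace these by a single lineage $L$ in $e$ and continue. Let $w(e,f)$ be the probability that this happens, that no coalescence occurs in $(s,t)$, and that all lineages of $H$ are in $f$ at time $t$. Let $w^*(e,f)$ be the probability that, in addition, $L$ is then in $f$. By (P), $w(e,f)>0$.

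For $y\in R_a(s)$ and $z\in R_b(t)$, let $W(y,z)$ and $W^*(y,z)$ be the sums of $w(e,f)$ and $w^*(e,f)$ over pairs with $c_e(s)=y$ and $c_f(t)=z$. We claim that these sums are the same for both networks.

Choose disjoint bounded open intervals $J_1\ni s$ and $J_2\ni t$, each within an epoch. Consider the density for $G$ to merge in order at times $u_1<\dots<u_{n-1}$ in $J_1$, and for $H$ to merge in order at times $v_1<\dots<v_{n-1}$ in $J_2$, with no other coalescence before the upper end of $J_2$. Write it as a finite sum over the routes of the lineages.

In one term, suppose $G$ occupies $e$ during $J_1$ along with $\mu$ other lineages, and $H$ occupies $f$ during $J_2$ along with $\nu$ others. The coalescence at $u_j$ lowers the number of pairs in $e$ by $\mu+n-j$, and similarly for $v_j$. So the term is a constant times
$$\prod_{j=1}^{n-1}c_e(u_j)\,x_e(u_j)^{\mu+n-j}\ \prod_{j=1}^{n-1}c_f(v_j)\,x_f(v_j)^{\nu+n-j}.$$
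Both products have the form in Lemma \ref{lem:moment}, with $n-1=q+q$, and with $h=c_ex_e^{\mu+1}$ and $h=c_fx_f^{\nu+1}$ respectively. Apply the lemma in the $v_j$ with the $u_j$ fixed, and then in the $u_j$. Since $q^2\ge K$, Step 1 lets us choose interpolating polynomials that retain, in both networks, exactly the terms with $c_e(s)=y$ and $c_f(t)=z$.

The sum of these terms at $u_j=s$, $v_j=t$ is therefore the same for both networks. As the upper end of $J_2$ decreases to $t$, this sum tends to $y^{n-1}z^{n-1}W(y,z)$. This proves the claim for $W$. For $W^*$, require also that the lineage formed from $G$ join the one formed from $H$ at a further time $v_n\in J_2$. The same argument, with $n=q+(q+1)$ variables $v_j$, determines $y^{n-1}z^nW^*(y,z)$.

\smallskip
\emph{Step 3: The edges of an epoch.} Call a regular time $t$ \emph{good} if, for each $a$, the edges of $E_a(t)$ in $\N$ have different rates at $t$. By distinct sizes and continuity, the good times are open and dense in each epoch. For good $t$ and $e\in E_a(t)$, let
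$$B(a,t,e)=\{e'\in E'_a(t): c'_{e'}(t)=c_e(t)\}.$$
This set is nonempty by Step 1.

Let $s<t$ be good times in one epoch, $e\in E_a(s)$, and $f\in E_b(t)$. The lineage $L$ cannot change edge between $s$ and $t$. So in either network, $w^*$ equals $w$ on a pair of equal edges and is zero on other pairs. At $(y,z)=(c_e(s),c_f(t))$, the sums for $\N$ have one term each. They satisfy $W^*=W$ if $e=f$, and $W^*=0$ if $e\ne f$. By Step 2 the same is true for $\N'$, where all the weights $w$ are positive. Hence $B(a,s,e)$ and $B(b,t,f)$ consist of the same single edge if $e=f$, and are disjoint if $e\ne f$.

Thus $B(a,t,e)=\{\beta(e)\}$, where $\beta(e)$ depends neither on the taxon $a$ below $e$ nor on the good time $t$ in the epoch. (Two choices with the same time can both be compared with a choice at another time.) The map $\beta$ is injective, and it is surjective by Step 1. It preserves rates at good times, and so throughout the epoch by continuity. In the first epoch it matches the pendant edges of each taxon.

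\smallskip
\emph{Step 4: Transitions.} Let $e$ and $f$ be edges present in the epochs just below and just above a time $\tau$. Choose taxa $a$ below $e$ and $b$ below $f$, and good times $s<\tau<t$ in these epochs. By Steps 2 and 3, the ratio $w^*(e,f)/w(e,f)$ equals the corresponding ratio for the matching edges of $\N'$.

Let $s,t\to\tau$ through good times. The probability of no coalescence in $(s,t)$ tends to 1, uniformly over routes, and $L$ chooses its route independently of the other lineages. The ratio thus tends to the probability that a lineage in $e$ just below $\tau$ is in $f$ just above it. These probabilities agree in the two networks, which are therefore equivalent.
\end{proof}

The square root cannot be improved.

\begin{proposition}\label{prop:lower}
For every $m\ge2$ there are two inequivalent dated networks, in general non-binary, with distinct sizes and level $\binom m2$, on which every sample of at most $m$ genes has the same dated gene tree distribution. Identifying all networks of level at most $k$ with distinct sizes therefore requires more than $\sqrt{2k}$ genes.
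\end{proposition}

\begin{proof}
Put $K=\binom m2+1$. In a dated tree with a pendant edge occupying $(0,3)$, replace the part occupying $(1,2)$ by $K$ parallel edges. Give them hybridization parameters $1/K$ and rates
$$c_i(t)=\theta_i/x_i(t),\qquad x_i(t)=1-\theta_i(t-1),\qquad 0<\theta_1<\dots<\theta_K<1.$$
Then $x_i(t)=\exp(-\int_1^tc_i)$, and the network has distinct sizes and level $K-1$.

Suppose $n$ lineages enter edge $i$. The density for a specified sequence of $j$ coalescences at times $u_1<\dots<u_j$, and no others in that edge, is
$$x_i(2)^{\binom{n-j}2}\prod_{l=1}^{j}\theta_i\,x_i(u_l)^{n-l-1}.$$
This is a polynomial in $\theta_i$ of degree at most $\binom n2$. Multiply over the edges and sum over the equally likely assignments of lineages to them. For at most $m$ entering lineages, the density of any outcome in the blob is then a symmetric polynomial in the $\theta_i$, of degree at most $\binom m2=K-1$. It depends only on the first $K-1$ elementary symmetric functions of the $\theta_i$.

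A small change in the constant term of $\prod_i(z-\theta_i)$ preserves these functions, and gives a different set of $K$ distinct roots in $(0,1)$. The resulting network has different rates, but the same distributions. For the final claim, any sufficient sample size $m$ must satisfy $\binom m2>k$.
\end{proof}

The two problems thus scale differently. Recovering arbitrary blobs takes dated trees on more and more genes as the level grows, while triples recover the metric tree of blobs at every level. Our proofs rely on lineages remaining in their populations throughout an epoch. We do not know whether some fixed number of genes locates the cut edges when blobs may also contain continuous migration at time-varying rates.

\begin{thebibliography}{99}

\bibitem{AABR} E.S. Allman, C. An\'e, H. Ba\~nos, and J.A. Rhodes. Beyond level-1: Identifiability of a class of galled tree-child networks. arXiv:2504.21116, 2025.

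\bibitem{ABGR} E.S. Allman, H. Ba\~nos, M. Garrote-L\'opez, and J.A. Rhodes. Identifiability of level-1 species networks from gene tree quartets. arXiv:2401.06290, 2024.

\bibitem{ABMR} E.S. Allman, H. Ba\~nos, J.D. Mitchell, and J.A. Rhodes. The tree of blobs of a species network: Identifiability under the coalescent. \emph{J. Math. Biol.}, 86, 2023. arXiv:2205.03466.

\bibitem{TINNiK} E.S. Allman, H. Ba\~nos, J.D. Mitchell, and J.A. Rhodes. TINNiK: Inference of the tree of blobs of a species network under the coalescent model. \emph{Algorithms Mol. Biol.}, 19, 2024.

\bibitem{logDet} E.S. Allman, H. Ba\~nos, and J.A. Rhodes. Identifiability of species network topologies from genomic sequences using the logDet distance. \emph{J. Math. Biol.}, 84, 2022. arXiv:2108.01765.

\bibitem{Banos} H. Ba\~nos. Identifying species network features from gene tree quartets under the coalescent model. \emph{Bull. Math. Biol.}, 81, 2019.

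\bibitem{CRV} G. Cardona, F. Rossell\'o, and G. Valiente. Comparison of tree-child phylogenetic networks. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, 6, 2009.

\bibitem{Quintets} J. Cummings, M. Curiel, B. Currie, B. Kagy, U. Ranasinghe, and J.A. Rhodes. Identifiability of phylogenetic networks and quintet concordance factors. arXiv:2608.03544, 2026.

\bibitem{Flouri} T. Flouri, X. Jiao, B. Rannala, and Z. Yang. A Bayesian implementation of the multispecies coalescent model with introgression for phylogenomic analysis. \emph{Mol. Biol. Evol.}, 37, 2020.

\bibitem{Grusea} S. Grusea, W. Rodr\'iguez, D. Pinchon, L. Chikhi, S. Boitard, and O. Mazet. Coalescence times for three genes provide sufficient information to distinguish population structure from population size changes. \emph{J. Math. Biol.}, 78, 2019.

\bibitem{Gusfield} D. Gusfield, V. Bansal, V. Bafna, and Y.S. Song. A decomposition theory for phylogenetic networks and incompatible characters. \emph{J. Comput. Biol.}, 14, 2007.

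\bibitem{Kim} Y. Kim, F. Koehler, A. Moitra, E. Mossel, and G. Ramnarayan. How many subpopulations is too many? Exponential lower bounds for inferring population histories. arXiv:1811.03177, 2018.

\bibitem{Lindsay} B.G. Lindsay. Moment matrices: Applications in mixtures. \emph{Ann. Statist.}, 17, 1989.

\bibitem{Mazet} O. Mazet, W. Rodr\'iguez, S. Grusea, S. Boitard, and L. Chikhi. On the importance of being structured: Instantaneous coalescence rates and human evolution---lessons for ancestral population size inference? \emph{Heredity}, 116, 2016.

\bibitem{Nagylaki} T. Nagylaki. The strong-migration limit in geographically structured populations. \emph{J. Math. Biol.}, 9, 1980.

\bibitem{RBXA} J.A. Rhodes, H. Ba\~nos, J. Xu, and C. An\'e. Identifying circular orders for blobs in phylogenetic networks. arXiv:2402.11693, 2024.

\bibitem{Survey} C. Sol\'is-Lemus. Evolving view on phylogenetic networks. arXiv:2611.04149, 2026.

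\bibitem{ZhuDegnan} S. Zhu and J.H. Degnan. Displayed trees do not determine distinguishability under the network multispecies coalescent. \emph{Syst. Biol.}, 66, 2017.

\end{thebibliography}

\end{document}
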